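# Distributed Linear Bandits with Finitely Many Arms: How Much Communication Does Exploration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $M$ agents who play the same $d$-dimensional linear bandit for $T$ steps and exchange point-to-point messages with a server. The action set is fixed and has at most $K$ arms. Let $k=\min\{d,\ln K\}$, so that the centralized regret is about $\sqrt{dkMT}$. We assume that $d$ exceeds an absolute constant, $T\ge Md^2$ and $\ln K\ge \ln^2 d$. All bounds are worst-case over action sets and hold up to polylogarithmic factors in $T$.

When $M$ is at least a sufficiently large power of $\log T$, we show that the communication complexity of near-optimal regret is $\min\{Md,\,(M+d)\log K\}$. Hence the cost $Md$ conjectured by Wang, Hu, Chen and Wang is already necessary when $\log K\ge M$, although announcing the best arm to all agents can then be far cheaper.

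We also determine the trade-off between regret and the downlink budget $B$. Below $B=Mk$, collaboration does not help. For $Mk\ll B\ll dk$, the optimal regret is $\sqrt{dkT}\cdot\max\{M^{1/2},\min\{M^{2/3},M\sqrt{d/B}\}\}$. Above $(M+d)k$, it is the centralized regret.

## 1 Introduction

A team of $M$ agents facing one bandit problem can reduce its total regret by a factor of $\sqrt M$ if the agents pool their observations. Wang, Hu, Chen and Wang [16] showed that little communication is needed for this. For linear bandits with a fixed action set, their elimination protocol sends $\tilde O(Md)$ numbers. They proved a lower bound of $\Omega(M)$ and conjectured that about $Md$ is necessary.

For an action set such as the unit ball there is a simple reason to expect this: every agent must learn a good arm, and an arm takes $d$ numbers to describe. For a set of $K$ arms, the same reasoning gives only $M\log K$. Moreover, for multi-armed bandits [16] gives a protocol whose cost does not grow with the number of arms. One might therefore hope that $M\log K$ suffices, perhaps with an additional $d$ for collecting an estimate at the server.

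We show that there is a further cost. To estimate the parameter, the team may have to sample about $d$ different arms. To keep the regret low, all of them must be nearly optimal, so each agent has to be told where it can afford to explore. The server can name the arms, which costs $d\log K$ in total. It can also send its estimate to every agent, which costs $Md$. We construct action sets on which, under the assumptions in Section 1.2, no protocol does much better than the cheaper of these two methods.

### 1.1 Problem Setting

**Communication Model.** We use the model of [16]. Between time steps, each agent can exchange numbers with a server without delay. A message sent to several agents is charged once per recipient. Following the precision convention suggested in [16], a *number* is a string of $\lceil4\log_2(dMT)\rceil$ bits.

An agent's action at step $t$ is a function of shared and private randomness, its own past rewards, and the lists of numbers it received before each of the steps $1,\dots,t$. These lists may be empty, so silence and timing can carry information.

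The *total cost* of a protocol is the expected count of numbers sent, in the worst case over instances. The *downlink cost* counts only the numbers sent by the server.

**Distributed Linear Bandits.** All parties know $T$ and a set $\mathcal D$ of at most $K$ vectors in the unit ball of $\mathbb R^d$. At step $t$, agent $i$ pulls $x_{t,i}\in\mathcal D$ and observes $\langle x_{t,i},\theta^*\rangle+\eta_{t,i}$. An instance is *admissible* if $\|\theta^*\|_2\le1$ and the noise terms are independent, centered and in $[-1,1]$. Let
$$REG=\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{x\in\mathcal D}\langle x,\theta^*\rangle-\langle x_{t,i},\theta^*\rangle\Big).$$
The *regret* of a protocol on $\mathcal D$ is the supremum of $\mathbb E[REG]$ over admissible instances. A protocol may depend on $\mathcal D$, and computation is free.

**Standing Assumptions and Notation.** Throughout, $d$ exceeds an absolute constant, $K\ge d^2$ and $T\ge Md^2$. We write
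$$k=\min\{d,\ln K\},\qquad \ell=\ln(dMT),\qquad \kappa=\exp(6\ln^2d/\ln K).$$
Thus $\kappa\le e^6$ when $\ln K\ge\ln^2d$, and $\kappa=d^{6/a}$ when $K=d^a$. The symbols $\lesssim,\gtrsim,\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\ell$. The letter $C$ denotes a sufficiently large absolute constant.

### 1.2 Our Results

Table 1 lists our protocols and lower bounds.

| Result | Regret divided by $\sqrt{dkT}$ | Communication |
|---|---|---|
| Protocol A (Sec. 3) | $\tilde O(\sqrt M)$ | total $\tilde O((M+d)k)$ |
| Protocol B, $1\le m\le M$ (Sec. 3) | $\tilde O(M/\sqrt m)$ | total $\tilde O(Mk+md)$ |
| Protocol C (Sec. 3) | $\tilde O(M^{2/3})$ | downlink $\tilde O(Mk)$ |
| Lower bound (Theorem 2) | $\tilde\Omega(M)$ | downlink $\le Mk/\ell^C$ |
| Lower bound (Theorem 3) | $\tilde\Omega\big(\kappa^{-1}\min\{M^{2/3},M\sqrt{d/B}\}\big)$ | downlink $\le B$, where $1\le B\le dk/\ell^C$ |

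Table 1: Results under the standing assumptions. The lower bounds allow unlimited uplink.

**Lower Bound for Exploration:** Our main result is Theorem 3. For $M\ll d$, it applies to budgets far above the cost of telling every agent the best arm.

**Total Communication:** For $\ell^C\le\rho\le M^{1/6}/(\kappa\ell^C)$, the total cost of achieving regret $\rho\sqrt{dkMT}$ on the worst action set is
$$\tilde\Theta\big(Mk+d\min\{k,\,M/\rho^2\}\big)$$
(Theorem 4). For polylogarithmic $\rho$ in this range, the cost is $\tilde\Theta(\min\{Md,(M+d)\ln K\})$.

**Downlink Trade-off:** For $\ln K\ge\ln^2d$, we determine the optimal regret at every downlink budget outside polylogarithmic windows around two thresholds (Theorem 5).

For example, let $M=d^{0.6}$, $\ln K=d^{0.5}$ and $T=\mathrm{poly}(d)$. In units of $\sqrt{dkT}$, the regret is $d^{0.6}$ up to $B=d^{1.1}$. It then falls to $d^{0.4}$ and stays there until $B=d^{1.4}$. It decreases gradually to $d^{0.35}$ as $B$ approaches $d^{1.5}$, where it falls to the centralized value $d^{0.3}$.

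## 2 Related Work

**Linear Bandits.** With a fixed finite action set, phased elimination has regret $\tilde O(\sqrt{dkT})$ [9, 10], and this rate is known to be optimal (see the discussion in [11]). Hard instances in which an action selects one coordinate from each of several blocks are standard; see, for example, [4]. Our instance couples two such structures at different reward scales.

**Distributed Linear Bandits.** The closest work is [16], and Protocols A and B are simple variants of its linear elimination protocol. Huang et al. [7] allow different finite action sets for different agents, at a cost of $O(M(d^2+dK)\log T)$.

The lower bounds that we know of rest on two mechanisms.

- *The answer is long.* Salgia and Zhao [13] work on the unit ball and give bounds, in bits, that are linear in $d$ per agent. Lau et al. [11] use the $\min\{d,\log K\}$ bits needed to name an arm in a batched model with one-bit feedback.
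- *The environment chooses the directions.* Amani et al. [1] prove an $\Omega(Md)$ bound for random contexts, which force every agent to act in every direction. The offline bounds of [3, 17] also concern designs that the machines do not choose.

Our Theorem 2 uses the first mechanism, and we do not regard the bound $Md$ for exponentially large action sets as the contribution of this paper. In Theorem 3, the budget can be enough to send the answer to everyone, and the agents choose all their measurements. We show that low regret nevertheless forces them to find many good arms along the way. Counting outputs in this manner is in the spirit of the time–space lower bounds of Borodin and Cook [2].

**Distributed Multi-armed Bandits.** The number of communication rounds has been studied for best arm identification [6, 14] and for regret minimization [8]. Letting a few agents explore on behalf of the others, as Protocols B and C do, is a familiar device [12].

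## 3 Elimination-based Protocols

### 3.1 Protocol Sketch

The three protocols differ in how an exploring agent finds out what to pull. In Protocol A it is given the names of the arms. In Protocol B it is given the pooled data and repeats the server's computation. In Protocol C it is told nothing and relies on its own data, while the pooled data guide the agents who do not explore.

### 3.2 Protocol Description

If $\ln K>d$, we first replace $\mathcal D$ by a subset of size at most $(3MT)^d$ that is a $1/(MT)$-net. This adds at most $1$ to the regret. In either case $\chi:=\ln|\mathcal D|+4\ell\lesssim k$, and an arm can be named with $\tilde O(k)$ numbers.

We use the following result on experimental design [15, 10]. For every finite $A\subset\mathbb R^d$ there is a distribution $\pi$ on $A$, with support of size at most $\zeta=O(d\log\log d)$, such that $G_\pi=\sum_a\pi(a)aa^\top$ is invertible on the span of $A$ and $x^\top G_\pi^{+}x\le2d$ for all $x\in A$. All parties agree on one such design for each $A$.

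Let $A_1=\mathcal D$ and $N_j=16\cdot4^jd\chi$. For a team of $m$ agents, phase $j$ lasts $n_j=\lceil(N_j+\zeta)/m\rceil$ steps.

> **Phase $j$ for a team of $m$ agents**
>
> 1. Let $\pi$ be the design for $A_j$. List $\lceil N_j\pi(a)\rceil$ consecutive pulls of each arm $a$ in its support. Repeat the last arm until the list has length $mn_j$, and cut the list into $m$ equal pieces.
> 2. Each member performs one piece and reports its average reward for each arm in that piece.
> 3. Combine the reports into one average $\bar y_a$ per arm, with total rounding error at most $(dMT)^{-2}$.
> 4. Set $\hat\mu_j(x)=\sum_a\pi(a)\,(x^\top G_\pi^+a)\,\bar y_a$ and $A_{j+1}=\{x\in A_j:\hat\mu_j(x)\ge\max_{A_j}\hat\mu_j-2^{1-j}\}$.

**Protocol A.** All $M$ agents form the team. The server sends each agent the names and multiplicities of the arms in its piece.

**Protocol B.** The team has $m$ members. After each phase the server sends all the averages $\bar y_a$ to each member, who computes $A_{j+1}$ and its next piece. Every other agent receives the name of one arm of $A_{j+1}$ and pulls it throughout the next phase.

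**Protocol C.** There are $m=\lceil M^{2/3}\rceil$ explorers, each acting as a separate team of one. They upload their rounded averages, from which the server reconstructs their active sets and estimates. After phase $j$, the server considers the arms that were active in that phase for all explorers. It chooses the one whose estimate, averaged over the explorers, is largest, or any arm if there is none. It sends this arm to the remaining agents, who pull it during phase $j+1$.

Agents that do not explore pull an arbitrary arm in phase 1.

### 3.3 Analysis

**Lemma 3.1.** *Condition on the history before a phase $j$ that is completed, and let $x\in A_j$. Then $\hat\mu_j(x)-\langle x,\theta^*\rangle$ is the sum of a centered subgaussian variable with variance proxy $2d/N_j$ and a rounding error of size at most $2^{-j-1}/\sqrt M$.*

*Proof.* Let $w_a=\pi(a)x^\top G_\pi^+a$. Then $\sum_aw_aa=x$ and $\sum_aw_a^2/\pi(a)=x^\top G_\pi^+x\le2d$. Arm $a$ is pulled at least $N_j\pi(a)$ times, which gives the variance proxy.

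By Cauchy–Schwarz, $\sum_a|w_a|\le\sqrt{2d}$, so the rounding error is at most $\sqrt{2d}(dMT)^{-2}$. This is small enough because a completed phase has $4^j\le MT$. ∎

**Theorem 1.** *On every action set with at most $K$ arms:*

1. *Protocol A has regret $\tilde O(\sqrt{dkMT})$ and total cost $\tilde O((M+d)k)$.*
2. *Protocol B has regret $\tilde O(M\sqrt{dkT/m})$ and total cost $\tilde O(Mk+md)$.*
3. *Protocol C has regret $\tilde O(M^{2/3}\sqrt{dkT})$, downlink cost $\tilde O(Mk)$ and total cost $\tilde O(Mk+M^{2/3}d)$.*

*Proof.* **Regret:** By Lemma 3.1, each estimate has error at most $2^{-j}$, except with probability $2e^{-\chi}$. In Protocol C, the explorers' noise terms in a phase are independent given the past. Hence each averaged estimate has error at most $2^{-j}/\sqrt m$, with the same exceptional probability. By a union bound, failures contribute $O(1)$ to the regret.

If nothing fails, the best arm is never eliminated, and every arm of $A_j$ has gap at most $2^{3-j}$. For a team of size $m$, let $J$ be the last phase begun. Either $J=1$ or $N_{J-1}\le mT$. Since $T\ge Md^2$, in both cases
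$$\sum_{j\le J}n_j2^{-j}\lesssim1+2^Jd\chi/m\lesssim\sqrt{dkT/m}.\tag{1}$$
This bounds the regret of every agent in Protocols A and B.

In Protocol C we apply (1) with team size one. Each explorer has regret $\tilde O(\sqrt{dkT})$. Every other agent loses $\tilde O(dk)$ in phase 1 and pulls an arm of gap at most $2^{1-j}/\sqrt m$ in phase $j+1$. The total is
$$\tilde O\big(m\sqrt{dkT}+Mdk+M\sqrt{dkT/m}\big)=\tilde O(M^{2/3}\sqrt{dkT}),$$
where we used $T\ge mdk$.

**Communication:** There are $O(\ell)$ phases. In each phase, a team of size $m$ has at most $m+\zeta$ pairs consisting of a member and an arm in that member's piece.

Protocol A spends $\tilde O(k)$ numbers per pair. Protocol B spends $O(1)$ per pair, $O(\zeta)$ per member and $\tilde O(k)$ per other agent. Protocol C uploads $O(\zeta)$ numbers per explorer and sends $\tilde O(k)$ to each other agent. ∎

## 4 Lower Bounds

### 4.1 Construction Sketch

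An arm has two parts. The first is a *label*, which determines a *fine* contribution to the reward. The fine parameter is Gaussian, and finding a good label requires sampling about $d$ different labels many times each.

Each label is attached to $s\approx k$ *blocks* of *coarse* coordinates. The second part of the arm selects one coordinate in each of these blocks. Only a few coordinates in a block are good, and every bad choice costs regret. Thus every label can be sampled with no coarse loss, but only by an agent who knows good coordinates in its blocks.

We attach labels to blocks by an expander, so that an agent cannot serve many labels by learning a few blocks. We then show that, up to logarithmic factors, each block that an agent uses heavily costs either one received bit or a fixed amount of regret. The difficulty here is that rewards are sums over blocks. A short message could correlate the blocks in the agent's posterior and make its later pulls more informative. Lemma 4.2 shows that this gains at most a constant factor.

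### 4.2 Construction Description

Let
$$s=\Big\lfloor\frac{\min\{\frac12\ln K,\ d/5000\}}{\ln d}\Big\rfloor,\qquad\lambda_0=\lceil2000\ln d\rceil,\qquad\sigma=(8\ell)^{-1/2}.$$
Then $s\ge1$, $s\gtrsim k$ and $2s\lambda_0\le d$.

**Arms.** The coarse coordinates form $V$ blocks of size $\lambda$. The fine coordinates form an $r\times L$ array. Any remaining coordinates are unused.

A label $z\in[L]^r$ selects one entry in each row of the array, and has a set $S_z\subseteq[V]$ of $s$ blocks. An arm consists of a label $z$ and one coordinate from each block of $S_z$. Its vector is the indicator of these $r+s$ coordinates, divided by $\sqrt{r+s}$.

We use two choices of parameters.

- **Instance I.** Here $r=0$, $V=s$, $\lambda=\lfloor d/(2s)\rfloor$ and $\Lambda=1$. There is a single empty label, which uses all the blocks.
- **Instance II**, with a real parameter $m\in[1,d]$. Here
$$r=\Big\lceil\frac s{\ln d}\Big\rceil,\qquad L=\Big\lfloor\frac d{2r}\Big\rfloor,\qquad\Lambda=216L^{3r/s},$$
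$$\lambda=\max\Big\{\lambda_0,\Big\lceil\frac m{2s\Lambda}\Big\rceil\Big\},\qquad V=\Big\lfloor\frac d{2\lambda}\Big\rfloor,\qquad\tau^2=\frac d{rmT}.$$
The sets $S_z$ come from Lemma 4.1 with $U=L^r$. Note that $\Lambda$ does not depend on $m$.

**Prior.** In both cases put
$$p=\frac{4\ln d}\lambda,\qquad u=\frac{s\Lambda T}V,\qquad\alpha=\lceil pu\rceil^{-1/2}.$$
Independently, give each coarse coordinate a bit $\xi_c\sim\mathrm{Bernoulli}(p)$ and each fine coordinate a value $\varphi_{j,b}\sim N(0,1)$. Call a coarse coordinate $c$ *good* if $\xi_c=1$, and *bad* otherwise. Set
$$\theta^*=\sigma\sqrt{r+s}\,(\alpha\xi,\ \tau\varphi),$$
where the fine part is absent in Instance I. If every block contains a good coordinate, then an arm with label $z$ has gap exactly
$$\sigma\alpha\cdot\#\{\text{bad coordinates of the arm}\}+\sigma\tau\sum_{j=1}^r\big(\max_b\varphi_{j,b}-\varphi_{j,z_j}\big).\tag{2}$$

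### 4.3 Analysis

We begin with some consequences of the definitions.

**Fact 1.** *Both instances have at most $K$ arms. They satisfy $V\ge s$, $p\le1/500$, $pu\ge s^2$ and*
$$\frac d{32\ell s\Lambda T}\le\alpha^2\le\frac d{sT}.\tag{3}$$
*Instance II also satisfies $r\gtrsim k$, $L\ge\lambda_0$, $d/4\le rL\le d/2$, $\Lambda=O(\kappa^2)$ and*
$$\min\Big\{\frac{md}{4\lambda_0\Lambda},\frac{ds}4\Big\}\le\frac{mV}\Lambda\le ds.\tag{4}$$

*Proof.* Since $r\le s$, there are at most $d^{2s}\le K$ arms. In Instance II, either $\lambda=\lambda_0$ or $\lambda\le m/(s\Lambda)$. So in both instances $\lambda_0\le\lambda\le d/(2s)$, which gives $V\ge s$, $p\le1/500$ and $d/4\le\lambda V\le d/2$.

It follows that $pu$ lies between $8\ln d$ and $16\ln d$ times $s\Lambda T/d$. This gives $pu\ge s^2$ and (3). The bounds on $\lambda$ and $\lambda V$, together with $\lambda\ge m/(2s\Lambda)$, give (4). The claims about $r$ and $L$ follow from $s/\ln d\le r\le s$.

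Finally, $\Lambda\le216e^3d^{3/s}$. Either $s\ge\ln K/(4\ln d)$, in which case $d^{3/s}\le\kappa^2$, or $s=\Omega(d/\ln d)$, in which case $d^{3/s}=O(1)$. ∎

The next lemma is a weighted form of the usual random construction of expanders. It is proved in Appendix A.

**Lemma 4.1.** *Let $V\ge s\ge1$, $U\ge1$ and $\Lambda=216U^{3/s}$. There are $s$-element sets $S_1,\dots,S_U\subseteq[V]$ such that all weights $\omega_z\in[0,1]$ with $s\sum_z\omega_z\le V/\Lambda$ satisfy*
$$\sum_{v\in[V]}\min\Big\{1,\sum_{z:\,v\in S_z}\omega_z\Big\}\ge\frac s{16}\sum_z\omega_z.$$

We now consider one agent and the coarse coordinates. The proof uses the relation between information and filtering error that goes back to Duncan [5].

**Lemma 4.2.** *Let $(\xi_c)$ be finitely many independent $\mathrm{Bernoulli}(p)$ bits, with $p\le1/500$. Let $pu\ge s^2\ge1$, $n=\lceil pu\rceil$ and $\alpha=n^{-1/2}$. A learner starts with side information independent of $\xi$. At each step $t\le T$:*

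1. *it receives a discrete message, which may depend on $\xi$ and on the past in any way;*
2. *it chooses a set $A_t$ of at most $s$ coordinates, as a function of what it has seen;*
3. *it observes $y_t=\alpha\sum_{c\in A_t}\xi_c+Z_t$, where $Z_t\sim N(0,1)$ is independent of $\xi$ and of everything earlier.*

*Let $H$ be the sum of the entropies of the messages, in nats, and let $N_c=\#\{t:c\in A_t\}$. Then*
$$\mathbb E\sum_c\min\{1,N_c/u\}\le4H+443\,\mathbb E\sum_c(1-\xi_c)\min\{1,N_c/u\}.$$

*Proof.* Put $\nu_c=\min\{1,N_c/n\}$ and $\nu=\mathbb E\sum_c\nu_c$.

For the analysis we enlarge the learner's view. Immediately after the $n$-th step that uses $c$, we show $\xi_c$. After step $T$, we show all remaining bits. Bits are shown one at a time, and the earlier view determines whether a bit is due.

Let $q_c$ be the conditional probability that $\xi_c=1$, given the view just before $\xi_c$ is shown. Then $\mathbb Eq_c=p$. Let $\mathcal F_t$ be the view just before $y_t$, and let $A_t^\circ$ be the part of $A_t$ not yet shown. Define
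$$\mu_t=\alpha\sum_{c\in A_t^\circ}\xi_c,\qquad J=\sum_t\mathbb E\,\mathrm{Var}(\mu_t\mid\mathcal F_t),\qquad\Psi=\sum_c\mathbb E\,\mathrm{kl}(q_c,p),$$
where $\mathrm{kl}$ is the binary relative entropy. We bound each of $\Psi$ and $J$ in terms of the other.

*Bounding $\Psi$.* Write $H_2$ for the binary entropy. The final view determines $\xi$. By the chain rule, $\sum_cH_2(p)$ equals the sum, over the items of the view, of their conditional mutual information with $\xi$.

The messages contribute at most $H$. The observation $y_t$ contributes at most
$$\tfrac12\mathbb E\ln\big(1+\mathrm{Var}(\mu_t\mid\mathcal F_t)\big)\le\tfrac12\mathbb E\,\mathrm{Var}(\mu_t\mid\mathcal F_t).$$
Showing $\xi_c$ contributes $\mathbb EH_2(q_c)=H_2(p)-\mathbb E\,\mathrm{kl}(q_c,p)$. Hence
$$\Psi\le H+J/2.\tag{5}$$

*Bounding $J$.* Define
$$e_t=y_t-\mathbb E[y_t\mid\mathcal F_t]=\mu_t-\mathbb E[\mu_t\mid\mathcal F_t]+Z_t,\qquad W_c=\alpha\sum_{t:\,c\in A_t^\circ}e_t.$$
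Both $W_c$ and $\nu_c$ are determined by the view just before $\xi_c$ is shown. Also $\mathbb E[\mu_te_t\mid\mathcal F_t]=\mathrm{Var}(\mu_t\mid\mathcal F_t)$. Therefore
$$J=\mathbb E\sum_t\mu_te_t=\mathbb E\sum_c\xi_cW_c=\mathbb E\sum_cq_cW_c.\tag{6}$$

We claim that
$$\mathbb Ee^{W_c}-1\le219\,\mathbb E\nu_c.\tag{7}$$
Since $\mu_t\in[0,1]$, Hoeffding's lemma gives $\mathbb E[e^{\alpha e_t}\mid\mathcal F_t]\le e^{5\alpha^2/8}\le1+2/n$.

Let $W^{(j)}$ be the sum of the first $j$ terms of $W_c$, or of all its terms if there are fewer. Let $f(x)=e^x-1-x\ge0$. As $\mathbb EW^{(j)}=0$, we have $g_j:=\mathbb Ee^{W^{(j)}}-1=\mathbb Ef(W^{(j)})$.

The event that the $j$-th use of $c$ occurs at step $t$ belongs to $\mathcal F_t$. Moreover, $e^x\le2f(x)+2$ for all $x$. So for $1\le j\le n$,
$$g_j-g_{j-1}\le\frac2n\,\mathbb E\big[\mathbf 1\{N_c\ge j\}e^{W^{(j-1)}}\big]\le\frac4n\big(g_{j-1}+\Pr[N_c\ge j]\big).$$
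Starting from $g_0=0$, we obtain $g_n\le\frac{4e^4}n\sum_{j\le n}\Pr[N_c\ge j]=4e^4\,\mathbb E\nu_c$. This proves (7).

The Donsker–Varadhan inequality gives, for all $q\in[0,1]$ and real $x$,
$$qx\le\mathrm{kl}(q,p)+\ln(1-p+pe^x)\le\mathrm{kl}(q,p)+p(e^x-1).\tag{8}$$
Taking $x=W_c$ and using (6) and (7), we get $J\le\Psi+219p\nu$. With (5), this yields $\Psi\le2H+219p\nu$.

*Conclusion.* Apply (8) with $x=\nu_c\in[0,1]$, for which $e^x-1\le2x$. Then
$$\mathbb E\sum_c\xi_c\nu_c=\mathbb E\sum_cq_c\nu_c\le2H+221p\nu.$$
Split $\nu$ into its good and bad parts. Since $221p\le1/2$,
$$\mathbb E\sum_c\xi_c\nu_c\le4H+442p\,\mathbb E\sum_c(1-\xi_c)\nu_c.$$
Finally, $pu\le n\le u$ implies $p\nu_c\le\min\{1,N_c/u\}\le\nu_c$. We substitute these inequalities and add the contribution of the bad coordinates to both sides. ∎

We turn to the fine coordinates. The next lemma holds even for a centralized learner.

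**Lemma 4.3.** *Let $L$ exceed an absolute constant, and let $h\ge1$ solve $Le^{-h^2/2}=200h$. Let $\varphi$ be an $r\times L$ array of independent $N(0,1)$ variables. A learner with side information independent of $\varphi$ makes a fixed number of adaptive pulls. A pull of $z\in[L]^r$ returns $\tau\sum_j\varphi_{j,z_j}$ plus fresh $N(0,1)$ noise.*

*Let $F$ be the fraction of pairs (pull, row $j$) for which $\varphi_{j,z_j}\le\max_b\varphi_{j,b}-1/h$. Let $N_z$ count the pulls of $z$, and put $Q=\sum_z\min\{1,\tau^2rN_z\}$. Then*
$$\mathbb EF\ge\frac13\qquad\text{or}\qquad\mathbb EQ\ge\frac{rL}{(800h^2)^2}.$$

*Proof.* Suppose that the second alternative fails. Let $\mathbf 1_z$ be the indicator vector of the entries selected by $z$, and put $G=\tau^2\sum_zN_z\mathbf 1_z\mathbf 1_z^\top$. Given all the data, $\varphi$ is Gaussian with some mean $\bar\varphi$ and covariance $(I+G)^{-1}$.

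Let $\Pi=I-(I+G)^{-1}$, so that $\Pi\preceq I$ and $\Pi\preceq G$. Consider the span of the vectors $\mathbf 1_z$ with $\tau^2rN_z\ge1$. Using the first inequality on this span and the second on its orthogonal complement gives $\operatorname{tr}\Pi\le Q$.

For an entry $c$, let $\Pr_c$ be the law of the experiment in which the prior mean of $\varphi_c$ is changed to $h$. Its density with respect to $\Pr$ is $\exp(h\varphi_c-h^2/2)$. On the data alone, its density is the conditional expectation of this quantity, namely $\exp(h\bar\varphi_c-h^2\Pi_{cc}/2)$.

Since $\mathbb E\bar\varphi_c=0$, the two laws of the data satisfy $\mathrm{KL}(\Pr\|\Pr_c)=h^2\mathbb E\Pi_{cc}/2$. By Pinsker's inequality, every event $A$ determined by the data satisfies
$$\Pr[A,\ \varphi_c\ge h]\le e^{-h^2/2}\Pr\nolimits_c[A]\le e^{-h^2/2}\Big(\Pr[A]+\frac h2\sqrt{\mathbb E\Pi_{cc}}\Big).$$

Fix a pull, with label $z$. Apply this bound with $c=(j,b)$ and $A=\{z_j=b\}$, sum over $b$ and average over $j$. By Cauchy–Schwarz,
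$$\frac1r\sum_j\Pr[\varphi_{j,z_j}\ge h]\le e^{-h^2/2}\Big(1+\frac{hL}2\sqrt{\frac{\mathbb EQ}{rL}}\Big)\le e^{-h^2/2}+\frac18\le\frac14,$$
where the last step holds for large $L$.

On the other hand, integrating the normal density over $[h+1/h,\,h+2/h]$ gives
$$\Pr[\varphi_c\ge h+1/h]\ge\frac{e^{-h^2/2-4}}{h\sqrt{2\pi}}\ge\frac1L.$$
So each row maximum is at least $h+1/h$ with probability at least $1-1/e$. Hence $\mathbb EF\ge1-1/e-1/4>1/3$. ∎

These two lemmas use Gaussian noise, whereas a protocol has guarantees only on admissible instances. We now connect the two settings.

Take a protocol with regret at most $R$ and downlink cost at most $B$ on the action set of Instance I or II. Make the server fall silent for good if it is about to exceed $d^3B$ numbers. Extend the protocol arbitrarily to histories on which it was undefined. The *Gaussian run* is the run of this modified protocol with $\theta^*$ drawn from the prior and with $N(0,\sigma^2)$ noise.

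In this run, let $N_{i,c}$ count the pulls of agent $i$ that use the coarse coordinate $c$, and put
$$\Gamma=\sum_i\sum_c\min\{1,N_{i,c}/u\}.$$
In Instance II, define $F$ and $Q$ as in Lemma 4.3, using all $MT$ pulls.

**Lemma 4.4.** *For an absolute constant $C_0$, the Gaussian run satisfies*
$$\mathbb E\Gamma\le C_0\Big(B\ell+\frac Md+\frac R{\sigma\alpha u}\Big).\tag{9}$$
*In Instance II it also satisfies*
$$\mathbb EF\le\frac{hR}{\sigma\tau rMT}+\frac4{d^3}.\tag{10}$$

*Proof.* When $\|\theta^*\|\le1$, couple the Gaussian run with a run of the original protocol. The latter uses the same parameter and coins, and the same noise clipped to $[-1,1]$. Clipped noise is centered by symmetry, so this is an admissible instance.

Let $\mathcal E$ be the event that none of the following occurs. Each has probability at most $d^{-3}$.

1. *$\|\theta^*\|>1$.* There are at most $d/2$ fine coordinates, so $\|\varphi\|^2\le d$ except with probability $e^{-\Omega(d)}$. In that case (3), $s/r\le\ln d$ and $T\ge d^2$ give $\|\theta^*\|^2\le\sigma^2(1+2\ln d)\le1$. In Instance I, (3) alone gives $\|\theta^*\|\le1$.
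2. *Some noise term is clipped.* This has probability at most $2MTe^{-4\ell}$.
3. *Some block has no good coordinate.* This has probability at most $Ve^{-p\lambda}\le d^{-3}$.
4. *$\|\theta^*\|\le1$ and the original server sends more than $d^3B$ numbers.* Here we use Markov's inequality.

On $\mathcal E$ the two runs coincide. Hence the Gaussian run has $\mathbb E[REG\cdot\mathbf 1_{\mathcal E}]\le R$. Its expected downlink is at most $B+4d^{-3}\cdot d^3B=5B$.

Next we bound the entropy of the list that one agent receives before one step. Compare it with the distribution that chooses length $b$ with probability $(1-e^{-\ell})e^{-b\ell}$ and then chooses the contents uniformly. Entropy is at most cross-entropy, so the list has entropy at most $O(\ell)\,\mathbb E[\text{length}]+2e^{-\ell}$. The sum over all agents and steps is $O(B\ell)+2/d$.

Apply Lemma 4.2 to each agent, with $\varphi$ and all coins as side information. The agent can divide its rewards by $\sigma$ and subtract the fine part, so the lemma applies. Summing over agents gives
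$$\mathbb E\Gamma\le O(B\ell+1/d)+443\,\mathbb EX,\qquad X=\sum_{i,c}(1-\xi_c)\min\{1,N_{i,c}/u\}.$$
We always have $X\le Md$. On $\mathcal E$, formula (2) gives $REG\ge\sigma\alpha uX$. So $\mathbb EX\le R/(\sigma\alpha u)+4M/d^2$, which proves (9).

On $\mathcal E$, formula (2) also gives $REG\ge\sigma\tau rMT\,F/h$. Since $F\le1$, this proves (10). ∎

We can now prove the two lower bounds.

**Theorem 2.** *There is an action set with at most $K$ arms on which every protocol with downlink cost at most $Mk/\ell^C$ has regret $\tilde\Omega(M\sqrt{dkT})$. On the same set, every protocol has regret $\tilde\Omega(\sqrt{dkMT})$, whatever its cost.*

*Proof.* Use Instance I. There $u=T$ and each pull uses $s$ coordinates, so $\Gamma=Ms$. Since $s\gtrsim k$ and $d$ is large, the first two terms of (9) contribute at most $Ms/2$. Therefore, by (3),
$$R\ge\frac{\sigma\alpha TMs}{2C_0}\gtrsim M\sqrt{dsT}\gtrsim M\sqrt{dkT}.$$

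The second claim is the known centralized bound. It follows from the first, because one agent with horizon $MT$ can simulate any protocol without communicating. ∎

**Theorem 3.** *Let $1\le B\le dk/\ell^C$. There is an action set with at most $K$ arms on which every protocol with downlink cost at most $B$ has regret*
$$\tilde\Omega\Big(\kappa^{-1}\sqrt{dkT}\,\min\big\{M^{2/3},\,M\sqrt{d/B}\big\}\Big).$$

*Proof.* If $M\ge d$, Theorem 2 applies and is stronger. So assume $M<d$. For a large absolute constant $C_1$, set
$$m=\max\{M^{2/3},\ C_1\ell^4\Lambda B/d\},$$
with $\Lambda$ as in Instance II. If $m>M$, then $\kappa^{-1}M\sqrt{d/B}\lesssim\sqrt M$, and the second part of Theorem 2 suffices. So assume $m\le M$, and use Instance II with this $m$.

Given $\xi$ and all coins, the agents together form a learner of the kind considered in Lemma 4.3, with the pulls ordered by time and then by agent. We have $h^2\le2\ell$ and $rL\ge d/4$. So one of the following two cases holds.

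**The team misses the best labels: $\mathbb EF\ge1/3$.** By (10) and Fact 1,
$$R\gtrsim\tau rMT=M\sqrt{rdT/m}\gtrsim\sqrt{dkT}\,\min\big\{M^{2/3},\ \kappa^{-1}M\sqrt{d/B}\big\}.$$

**The team samples many labels: $\mathbb EQ=\Omega(d/\ell^2)$.** Put $u_0=1/(\tau^2r)=mT/d$. The upper bound in (4) says that $u_0\le u$.

Fix an agent $i$. Let $N_{i,z}$ count its pulls with label $z$, and put $\omega_z=\min\{1,N_{i,z}/u\}$. The agent makes $T$ pulls, so $s\sum_z\omega_z\le sT/u=V/\Lambda$. For each block $v$,
$$\sum_{c\in v}\min\{1,N_{i,c}/u\}\ge\min\Big\{1,\sum_{z:\,v\in S_z}N_{i,z}/u\Big\}\ge\min\Big\{1,\sum_{z:\,v\in S_z}\omega_z\Big\}.$$
By Lemma 4.1, the contribution of agent $i$ to $\Gamma$ is at least
$$\frac s{16}\sum_z\omega_z\ge\frac{su_0}{16u}\sum_z\min\{1,N_{i,z}/u_0\}.$$
Now sum over the agents. Since $x\mapsto\min\{1,x\}$ is subadditive,
$$\Gamma\ge\frac{su_0}{16u}\,Q=\frac{mV}{16d\Lambda}\,Q,\qquad\text{and hence}\qquad\mathbb E\Gamma=\Omega\Big(\frac{mV}{\Lambda\ell^2}\Big).$$

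By the lower bound in (4) and the choice of $m$,
$$\frac{mV}{\Lambda\ell^2}=\Omega\big(\min\{C_1B\ell,\ ds/\ell^2\}\big).$$
Recall that $M/d\le1\le B\le dk/\ell^C$. So for large $C_1$ and $C$, the first two terms of (9) contribute at most $\frac12\mathbb E\Gamma$. Using (3) and $\Lambda=O(\kappa^2)$, we conclude that
$$R\gtrsim\alpha u\,\frac{mV}\Lambda=\alpha\,smT\gtrsim m\sqrt{dsT/\Lambda}\gtrsim\kappa^{-1}M^{2/3}\sqrt{dkT}.\qquad∎$$

## 5 Discussion

### 5.1 Matching the Upper and Lower Bounds

**Theorem 4.** *Let $\ell^C\le\rho\le M^{1/6}/(\kappa\ell^C)$. In the worst case over action sets with at most $K$ arms, the least total cost of a protocol with regret at most $\rho\sqrt{dkMT}$ is*
$$\tilde\Theta\big(Mk+d\min\{k,\,M/\rho^2\}\big).$$

*Proof.* For the upper bound, use the cheaper of Protocol A and Protocol B. In Protocol B, take $m$ to be $M/\rho^2$ times a suitable fixed power of $\ell$, rounded up. The condition $\rho\ge\ell^C$ ensures that $m\le M$.

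For the lower bound, suppose that cost $B$ suffices for every action set. Theorem 2 gives $B>Mk/\ell^C\ge1$. By Theorem 3 and the upper limit on $\rho$, either $B>dk/\ell^C$ or $B\gtrsim Md/(\kappa\rho)^2$.

If $\ln K\ge\ln^2d$, then $\kappa=O(1)$ and we are done. Otherwise $k\le\ell^2$. Since $M\ge(\kappa\rho)^2$, both alternatives then give $B\gtrsim dk$. ∎

Let $R^*(B)$ be the least regret achievable with downlink cost at most $B$, in the worst case over action sets with at most $K$ arms.

**Theorem 5.** *If $\ln K\ge\ln^2d$, then*
$$\frac{R^*(B)}{\sqrt{dkT}}=\begin{cases}\tilde\Theta(M),&B\le Mk/\ell^C,\\[3pt]\tilde\Theta\big(\max\{\sqrt M,\ \min\{M^{2/3},\,M\sqrt{d/B}\}\}\big),&\ell^CMk\le B\le dk/\ell^C,\\[3pt]\tilde\Theta(\sqrt M),&B\ge\ell^C(M+d)k.\end{cases}$$

*Proof.* The lower bounds are Theorems 2 and 3, with $\kappa=O(1)$.

In the first range, every agent runs phased elimination alone, and (1) bounds its regret. In the third range, use Protocol A.

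In the second range, Protocol C gives $\tilde O(M^{2/3})$. If $B/d$ exceeds a suitable fixed power of $\ell$, Protocol B can afford $m=\tilde\Theta(\min\{M,B/d\})$ and gives $\tilde O(\max\{\sqrt M,M\sqrt{d/B}\})$. Otherwise $M\sqrt{d/B}\gtrsim M$, and Protocol C already meets the claim. ∎

### 5.2 Comparison with Multi-armed Bandits and Broadcast Channels

In a multi-armed bandit, an agent can take charge of some of the arms and decide which of them to keep from its own rewards and one shared benchmark value. This is the reason the elimination protocol of [16] avoids a dependence on the number of arms.

In Instance II, the knowledge that an agent needs concerns coordinates that many other agents also use. Having each agent rediscover it costs too much regret, so it must be delivered to each of them.

The point-to-point model matters here. If a broadcast were charged only once, Protocol B with $m=M$ would cost $\tilde O(M+d)$ for every $K$.

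### 5.3 Future Work

Protocol C has a small downlink but uploads $\tilde O(M^{2/3}d)$ numbers. We have therefore determined the trade-off for *total* communication only up to regret about $M^{2/3}\sqrt{dkT}$. When $Mk\ll B\ll d\min\{k,M^{2/3}\}$, any stronger lower bound would have to use the limit on the uplink.

For $K=d^a$, Theorem 3 loses a factor $d^{6/a}$, and we do not know whether some loss is necessary. We have also not optimized logarithmic factors. Finally, our hard action set depends on the budget. It would be interesting to find a geometric quantity that describes the cost of exploration for each individual action set.

## A Proof of Lemma 4.1

Choose the sets $S_z$ independently and uniformly among the $s$-element subsets of $[V]$. Say that $Y\subseteq[V]$ *captures* $z$ if $|S_z\cap Y|>s/2$. We first show that, with positive probability, every $Y$ with $|Y|\le V/\Lambda$ captures at most $8|Y|/s$ labels. The empty set captures none.

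A fixed set of size $x$, with $1\le x\le V/\Lambda$, captures a given label with probability at most $2^s(x/V)^{s/2}$. Let $j=\lfloor8x/s\rfloor+1$, so that $x\le js/8$. The probability that some set of size $x$ captures $j$ labels is at most
$$\Big(\frac{eV}x\Big)^xU^j\Big(2^s\Big(\frac xV\Big)^{s/2}\Big)^j\le\Big(U\,3^s\Big(\frac xV\Big)^{s/3}\Big)^j\le2^{-sj}\le2^{-8x}.$$
The first inequality uses $2e^{1/8}\le3$ and $\frac12-\frac18\ge\frac13$. The second uses $(x/V)^{s/3}\le\Lambda^{-s/3}=6^{-s}/U$. These bounds sum to less than $1$ over $x\ge1$, so suitable sets exist.

Now take weights as in the lemma. Put $\omega=\sum_z\omega_z$, and let
$$Y=\Big\{v:\sum_{z:\,v\in S_z}\omega_z\ge1\Big\}.$$
If $|Y|\ge s\omega/16$, the blocks in $Y$ already give the required sum.

Otherwise $|Y|<s\omega/16\le V/\Lambda$, so $Y$ captures at most $\omega/2$ labels. Each weight is at most $1$, so the labels not captured have total weight at least $\omega/2$. Each of these labels has at least $s/2$ blocks outside $Y$, where the truncation at $1$ has no effect. The sum is therefore at least $s\omega/4$. ∎
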